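# One Priority Suffices: When a Coalgebraic Dijkstra Algorithm Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dijkstra algorithm solves a fixed-point problem by freezing states in order of weight. Sanada, Montacute, Phalakarn and Hasuo generalized it to coalgebras. They stated a criterion for its correctness that assumes totally ordered weights, an infimum-preserving modality and a restricted set functor. We give an exact criterion without these three assumptions, and its failure rules out every order of freezing. For any set functor and any monotone modality on a complete lattice, the following are equivalent:

1. A graph on the weights, defined from single transitions, has no cycle through an arc of a specified kind.
2. One linear order on the weights makes the Dijkstra algorithm, in the form that reads only frozen weights, correct on all finite instances.
3. Each finite instance can be solved by updating every state once, in an order chosen for that instance.

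The theorem extends to categories with finite coproducts, for finite sums of objects that each carry a coalgebra with solution $\top$. In sets, we prove analogues of $2\Leftrightarrow3$ for algorithms with finitely many labels per state and, assuming monotonicity in infinite arities, for transfinite runs on infinite instances. We also correct the necessity direction of the original criterion.

## 1 Introduction

The Dijkstra algorithm [2] gives each vertex its final weight once, and it finds a suitable order by comparing tentative weights. The same method solves widest path problems, grammar problems [3] and several games. It fails for negative edges and for probabilistic reachability.

Sanada et al. [1] describe these problems uniformly as the *coalgebraic shortest path problem* (CSPP), specified by a set functor $G$ and a modality $\sigma\colon G\Omega\to\Omega$. Their main theorem states, under the hypotheses in Table 1, that their algorithm is correct exactly when $\sigma$ is *expansive*.

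That theorem concerns one rule for choosing the next state, and another rule might do better. An acyclic graph with negative edges can defeat the Dijkstra algorithm, although one pass in topological order solves it. For partially ordered weights, it is not even clear which rule to try. We therefore ask three questions.

1. When can every instance be solved in one pass, in some order?
2. When can that order be found by comparing tentative weights?
3. Which comparisons are safe to use?

The first two questions turn out to have the same answer. If a scheduler that knows the instance and its solution can always finish in one pass, then so can a fixed priority on weights. Thus the total order assumed in [1] becomes part of the conclusion.

**Table 1.** The main theorem of [1], as stated there, and Thm. 4.3.

| | [1] | Thm. 4.3 |
|---|---|---|
| Base category | sets | any with finite coproducts |
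| Functor | $\mathbb B\times\mathcal P_{\rm fin}G$, where $G$ preserves weak pullbacks and has non-empty finite support | any satisfying (M2) below, including $\mathbb B\times\mathcal P_{\rm fin}G$ for every $G$ |
| Weights | a complete total order | posets with infima of chains |
| Modality | preserves all infima | monotone |
| Failure of the criterion excludes | one algorithm | every order of freezing |

Our contributions are the following.

1. We answer all three questions for finite instances, in the setting of Table 1, by a single relation $\lhd$ on weights (Thm. 4.3). Our algorithm reads only frozen weights, as Knuth's does [3]. The extension beyond sets addresses a direction left open in [1].
2. For the CSPP over a total order, we reduce the criterion to *weak expansiveness* (Cor. 4.7). The necessity direction in [1] fails as stated (Ex. 2.3). We prove a corrected statement for the algorithm of [1] itself (Prop. 4.8).
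3. For the CSPP, we show that the first two questions also have the same answer for multi-label algorithms and infinite instances, under the assumptions of Thm. 5.2.

**Related work.** Knuth [3] proved the Dijkstra algorithm correct for *superior* functions on the non-negative reals. Ramalingam and Reps [4] introduced the larger class of *weakly superior* functions. Weak expansiveness is their condition restricted to reachable weights, and we do not claim its sufficiency as new. Related causality conditions are known for stochastic shortest paths [5, 6], and a characterization is known for path-value functions [7]. These works fix the total order used by the algorithm. Multi-label algorithms [8, 9, 10] are supplied with a suitable linear extension of the dominance order. We know of no earlier result that derives a priority from the mere existence of a schedule for each instance.

Our cyclic obstruction is modeled on the dispute wheels of Griffin, Shepherd and Wilfong [11]. Turning acyclicity into a ranking is also familiar in routing [12], where it gives a sufficient condition for convergence. Ohlmann [13] similarly derives an order from a property of all instances, for positional games. Faster shortest path algorithms such as [14] are independent of the questions studied here.

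**Organization of the paper.** We recall the CSPP in §2 and generalize it in §3. The algorithm, the main theorem and the complexity analysis are in §4. Multiple labels and infinite instances are treated in §5. Proofs are in the appendices.

**Notations.** We write $\mathbb B=\{\mathbf t,\mathbf f\}$, and $\mathcal P_{\rm fin}$ for the finite power set functor. The strict part of $\sqsubseteq$ is $\sqsubset$. Tuples are ordered pointwise, and $d[i\mapsto b]$ is $d$ with coordinate $i$ replaced by $b$. For $J\subseteq I$ and $t\in GI$, "$t\in GJ$" means that $t$ lies in the image of $GJ\to GI$. Our comments on [1] refer to its May 2026 arXiv version.

## 2 Preliminaries

A *weight poset* is a poset in which every chain has an infimum. The empty chain gives a greatest element $\top$. Complete lattices are weight posets, and so are products of weight posets.

**Lemma 2.1** ([15, 16])**.** *Let $\Phi$ be a monotone self-map of a weight poset. The iterates $\Phi^\lambda(\top)$, with infima at limit ordinals, stabilize at the greatest fixed point $\nu\Phi$. Hence, by induction on $\lambda$:*

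1. *If $e\sqsubseteq\Phi(e)$, then $e\sqsubseteq\nu\Phi$.*
2. *If $\Phi$ acts on a product and its components in $J$ depend only on coordinates in $J$, then $(\nu\Phi)|_J$ is the greatest fixed point of the restriction of $\Phi$ to $J$.*

### 2.1 The CSPP and expansiveness

Let $G$ be a set functor, $\Omega$ a complete lattice, $\xi\in\Omega$ and $\sigma\colon G\Omega\to\Omega$. For $t\in GI$ and $d\colon I\to\Omega$, put $\sigma_t(d)=\sigma(Gd(t))$.

A *weighted $G$-graph* is a map $\gamma\colon X\to\mathcal W_GX$, where $\mathcal W_G=\mathbb B\times\mathcal P_{\rm fin}G$. If $\gamma(x)=(\beta,B)$, the elements of $B$ are the *transitions* of $x$, and $x$ is a *target* when $\beta=\mathbf t$. The CSPP asks for the greatest fixed point of
$$\Phi(d)(x)=\xi_\beta\sqcap\bigsqcap_{t\in B}\sigma_t(d),\qquad\text{where }\xi_{\mathbf t}=\xi,\quad \xi_{\mathbf f}=\top. \tag{1}$$

A *finite support* is a natural transformation $\theta\colon G\to\mathcal P_{\rm fin}$ such that $\theta(t)$ is the least $J$ with $t\in GJ$. It is *non-empty* if every $\theta(t)$ is non-empty.

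**Definition 2.2.** Consider the maps $\sigma_t$ with $t\in GI$ and $I$ finite.

- $\sigma$ is *monotone* if all these maps are monotone. It is a *transition modality* if they preserve all infima in $\Omega^I$.
- $\Omega^\sigma$ is the least set that contains $\xi$ and $\top$ and is closed under these maps. For finitely supported $G$, this is the set used in [1].
- Given a finite support, $\sigma$ is *expansive* if $b\sqsubseteq\sigma(u)$ for all $u\in G\Omega^\sigma$ and $b\in\theta(u)$. It is *strict* if $\top\in\theta(u)$ implies $\sigma(u)=\top$.

For totally ordered $\Omega$, the algorithm CoalgDijkstra of [1] starts with $S=Y=\{\text{targets}\}$, and with $d=\xi$ on $S$ and $d=\top$ elsewhere. While $S\ne X$, it performs two steps.

1. It simultaneously replaces $d(x)$ by $\Phi(d)(x)$ for all $x\notin S$ that are *predecessors* of $Y$, meaning $\gamma(x)\notin\mathcal W_G(X\setminus Y)$.
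2. It lets $Y$ be the set of states outside $S$ with least $d$, and adds $Y$ to $S$.

The main theorem of [1] states that, under the hypotheses in Table 1, this algorithm is correct on all graphs if and only if $\sigma$ is expansive. We read "all graphs" as "all finite graphs", as in its proof.

**Example 2.3.** Let $GX=X^2$, $\Omega=\{0,\infty\}$, $\xi=0$ and $\sigma=\min$. All hypotheses of [1] hold. The algorithm is a backward breadth-first search from the targets, so it is correct. But $\sigma(0,\infty)=0$, so $\sigma$ is not expansive.

In the other direction, the binary tree modality $w+b_0+b_1$ of [1] is not a transition modality: it does not preserve the meet of $(0,\infty)$ and $(\infty,0)$. It preserves infima in each argument separately, which is the property used in [1, §C.2]. That property implies monotonicity and strictness. Prop. 4.8 covers both readings of the hypothesis.

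## 3 The problem over a base category

### 3.1 Graphs, modalities and Bellman operators

Fix a locally small category $\mathbb C$ with finite coproducts, a functor $F\colon\mathbb C\to\mathbb C$, and a set $\mathcal K$ of objects, called *cells*. For sets, the only cell we use is the singleton. A *sorted set* is a finite set $I$ with a cell $K_i$, the *sort* of $i$, for each $i\in I$. We put $\underline I=\coprod_{i\in I}K_i$.

Let $\alpha\colon F\Omega\to\Omega$ be an algebra, and let each $\Omega_K=\mathbb C(K,\Omega)$, for $K\in\mathcal K$, be ordered as a weight poset. A *weight* is an element of the disjoint union of the $\Omega_K$. A *valuation* on $I$ is an element of $\prod_i\Omega_{K_i}\cong\mathbb C(\underline I,\Omega)$. Each morphism $t\colon K\to F\underline I$ from a cell defines an *operation*
$$\alpha_t\colon\prod_{i\in I}\Omega_{K_i}\to\Omega_K,\qquad \alpha_t(d)=\alpha\circ Fd\circ t.$$

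**Definition 3.1 (modality).** The algebra $\alpha$ is a *modality* if

- **(M1)** every operation is monotone, and
- **(M2)** every cell $K$ has a morphism $t\colon K\to FK$ with $\alpha_t(\top)=\top$.

Condition (M2) provides the analogue of a state that cannot reach a target.

**Problem 3.2.** A *finite graph* is a sorted set $X$ of *states* with a coalgebra $\gamma\colon\underline X\to F\underline X$. Its *Bellman operator* is $\Phi(d)=\alpha\circ Fd\circ\gamma$. The problem is to compute the *solution* $\nu=\nu\Phi$.

### 3.2 Solving a graph in one pass

For $S\subseteq X$, let $\nu_S$ equal $\nu$ on $S$ and $\top$ elsewhere. The *tentative weights* at $S$ are $\tau_S=\Phi(\nu_S)$. Monotonicity gives
$$\nu\sqsubseteq\tau_{S'}\sqsubseteq\tau_S\qquad\text{for }S\subseteq S'. \tag{2}$$

**Definition 3.3.** A state $x$ is *ready* at $S$ if $\tau_S(x)=\nu(x)$. A set $S$ is *feasible* if it has an enumeration in which each state is ready at the set of earlier states. The graph is *one-pass* if $X$ is feasible.

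Equivalently, a graph is one-pass if some sequence of updates $p(x)\leftarrow\Phi(p)(x)$, one for each state, leads from $\top$ to $\nu$. Nothing is assumed about how the sequence is found. By (2), a state that is ready at $S$ is ready at every superset of $S$.

### 3.3 Instances

**Example 3.4 (the CSPP).** Let $F=\mathcal W_G$ and $\alpha(\beta,B)=\xi_\beta\sqcap\bigsqcap_{u\in B}\sigma(u)$. For every $G$ and every monotone $\sigma$ on a complete lattice, $\alpha$ is a modality: $(\mathbf f,\emptyset)$ witnesses (M2). Its Bellman operator is (1).

**Example 3.5 (other categories).** In nominal sets, take representatives of the single-orbit sets as cells. Finite graphs are then the orbit-finite coalgebras, and a state is an orbit. In topological spaces, take any set of connected spaces as cells. A state is then a connected component.

**Example 3.6 (win, lose or draw).** Let $F=\mathcal P_{\rm fin}$. Let $\Omega$ consist of two mutually incomparable chains $W_0\sqsubset W_1\sqsubset\cdots$ and $L_0\sqsubset L_1\sqsubset\cdots$, both below $\top$. They represent wins and losses in $n$ moves, and $\top$ represents a draw.

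- If $B$ contains a loss, put $\alpha(B)=W_{n+1}$ for the least $n$ with $L_n\in B$.
- If $B$ contains only wins, put $\alpha(B)=L_m$ with $m=\max(\{0\}\cup\{n+1\mid W_n\in B\})$.
- Otherwise put $\alpha(B)=\top$.

This is the modality of retrograde game analysis, and a self-loop witnesses (M2). Here $\Omega$ is not a lattice.

**Example 3.7 (a fixed network).** Let $N$ be a directed graph. Give each node $v$ a complete total order $\Omega_v$, and each edge $e\colon u\to v$ a monotone, $\top$-preserving map $f_e\colon\Omega_v\to\Omega_u$. Work in node-indexed families of sets, with one singleton cell for each node. Put
$$(FX)_u=\Omega_u\times\mathcal P_{\rm fin}\Big(\coprod_{e\colon u\to v}X_v\Big),\qquad \alpha_u(a,B)=a\sqcap\bigsqcap_{(e,b)\in B}f_e(b).$$
This modality describes path problems in $N$ with arbitrary terminal weights $a$. Negative edges are allowed.

## 4 The Dijkstra algorithm with a priority

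A *priority* is a strict partial order $\prec$ on the set of all weights.

**Algorithm 1.** The Dijkstra algorithm with priority $\prec$.

```
1  S ← ∅;  p ← ⊤
2  while S ≠ X do
3      d ← Φ(p)
4      choose a non-empty Y ⊆ { y ∉ S | no z ∉ S has d(z) ≺ d(y) }
5      p(y) ← d(y) for all y ∈ Y;  S ← S ∪ Y
6  return p
```

The algorithm terminates on finite graphs. We call it *correct* on a graph if every run returns $\nu$. Unlike CoalgDijkstra, it never feeds the tentative weight of an unfrozen state into $\Phi$.

### 4.1 Correctness

**Definition 4.1 (soundness).** A state $y\notin S$ is *minimal* at $S$ if no $z\notin S$ has $\tau_S(z)\prec\tau_S(y)$. A priority is *sound* if, in every finite graph and at every feasible $S$, all minimal states are ready.

The *reachable* weights form the least set that contains $\top$ of every sort and is closed under operations. A *context* is a map $c(z)=\alpha_t(d[i\mapsto z])$ where $d$ has reachable entries. It describes how the tentative weight of a state reacts when one successor is frozen.

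**Definition 4.2 (precedence graph).** The vertices of the *precedence graph* are the reachable weights. For every context $c$ and every reachable $b$ in its domain with $c(b)\neq c(\top)$, there are

- a *hard* arc from $b$ to $c(\top)$, and
- a *soft* arc from $b$ to $c(b)$.

We write $b\lhd a$ if some path from $b$ to $a$ ends with a hard arc. The relation $\lhd$ is transitive. We call $\alpha$ *deadlock-free* if $\lhd$ is irreflexive, that is, if no cycle contains a hard arc.

A hard arc from $b$ to $a$ says that freezing $b$ can invalidate a tentative weight $a$. A soft arc says that freezing $b$ can create that tentative weight.

**Theorem 4.3 (main theorem).** *For a modality $\alpha$, the following statements are equivalent.*

1. *$\alpha$ is deadlock-free.*
2. *There is a linear priority, extending $\sqsubset$ on each $\Omega_K$, with which Algo. 1 is correct on every finite graph.*
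3. *Every finite graph is one-pass.*

*Moreover, a priority is sound if and only if it contains $\lhd$, and every sound priority makes Algo. 1 correct on every finite graph.*

To prove $3\Rightarrow1$, we turn a cycle into a graph in which every state on the cycle has to wait for the previous one. For $1\Rightarrow2$, monotonicity shows that $\lhd$ and $\sqsubset$ have a common linear extension. See §A.1.

**Example 4.4 (continued from Ex. 3.6).** Give $W_n$ and $L_n$ depth $n$, and $\top$ depth $\infty$. Every arc strictly increases depth, so comparison by depth is sound. The context $\alpha(\{z,L_2\})$ gives $L_0\lhd W_3$. Hence the linear extension that puts all wins first is not sound.

**Example 4.5 (continued from Ex. 3.7).** Soft arcs lead from $b$ to $f_e(b)\ne\top$, and hard arcs lead from $b$ to every $a\sqsupset f_e(b)$. So $b\lhd a$ exactly when $f(b)\sqsubset a$ for the composite $f$ along some non-empty walk. If no closed walk strictly improves a weight, one priority therefore works for all choices of terminal weights. For additive edge lengths on a finite network, Johnson's potentials [17] supply such a priority. Thm. 4.3 needs no additive structure.

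### 4.2 Totally ordered weights

In this subsection we consider the CSPP with $\Omega$ totally ordered. The reachable weights are then exactly $\Omega^\sigma$.

**Definition 4.6** (cf. [4])**.** We call $\sigma$ *weakly expansive* if, for all finite $I$, $t\in GI$, $d\colon I\to\Omega^\sigma$ and $i\in I$,
$$\sigma_t(d)\sqsubset d(i)\quad\Longrightarrow\quad\sigma_t(d[i\mapsto\top])=\sigma_t(d).$$

**Corollary 4.7.** *Let $G$ be any set functor and let $\sigma$ be monotone on a complete total order. The following statements are equivalent.*

1. *$\sigma$ is weakly expansive.*
2. *Algo. 1 with priority $\sqsubset$ is correct on every finite weighted $G$-graph.*
3. *Every finite weighted $G$-graph is one-pass.*

The next result concerns the unchanged algorithm of [1]. Part (b) corrects the theorem of [1] and removes its hypotheses on $G$. Parts (a) and (c) contain its sufficiency direction and recover its equivalence for strict modalities.

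**Proposition 4.8.** *Let $\sigma$ be monotone on a complete total order, and let "correct" mean correct on all finite weighted $G$-graphs.*

- *(a) If $\sigma$ is weakly expansive and $\sigma_t(\top)=\top$ for all finite $I$ and $t\in GI$, then CoalgDijkstra is correct.*
- *(b) If $\sigma$ is a transition modality, then CoalgDijkstra is correct if and only if $\sigma$ is weakly expansive.*
- *(c) If $G$ has a non-empty finite support, then expansiveness implies the hypotheses of (a). If in addition $\sigma$ is strict, then CoalgDijkstra is correct if and only if $\sigma$ is expansive.*

One might hope that a fixed priority can also imitate a scheduler that updates each state a bounded number of times. This already fails for two updates.

**Example 4.9 (two updates).** Let $G=\mathbb R_{\ge0}\times(-)$, $\Omega=[0,\infty]$ and $\xi=0$. Put $\sigma(w,b)=w$ for $b<\infty$ and $\sigma(w,\infty)=\infty$. This is a transition modality.

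Two updates per state always suffice. First update the states that can reach a target, in breadth-first order, which makes their weights finite. Since $\Phi(p)$ depends only on which weights are finite, a second pass gives a fixed point above $\nu$, hence $\nu$.

Now fix a linear priority, and always update a state with $\prec$-least $\Phi(p)(x)$ among those with $\Phi(p)(x)\ne p(x)$. Take $k+1$ distinct positive reals. Let $m$ be the $\prec$-greatest, and let $w_1>\dots>w_k$ be the others. Let $y_1$ be a target, give $y_{j+1}$ the transition $(m,y_j)$ for $j<k$, and give a further state $h$ all transitions $(w_j,y_j)$. After each $y_j$ is updated, $h$ is updated next. So $h$ is updated $k$ times in a graph with $k+1$ states.

### 4.3 Complexity

Let $V$ be the number of states. Suppose that each state $y$ comes with a list containing all $x$ for which $\Phi(d)(x)$ depends on $d(y)$, and that these lists have total length $E$. Suppose that one component of $\Phi$ can be evaluated in time $T\geq1$.

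**Proposition 4.10.** *For a linear priority that extends $\sqsubset$ and can be compared in constant time, Algo. 1 can be implemented in time $O(T(V+E)+V\log V)$.*

Thm. 4.3 does not guarantee that its priority is cheap to compare. It does identify the priority that needs the fewest iterations.

**Proposition 4.11.** *Let $\alpha$ be deadlock-free. On each finite graph, the run of Algo. 1 that uses $\lhd$ and always takes the largest $Y$ has the fewest iterations among all runs with sound priorities.*

For shortest paths with edge lengths in $[\delta,\infty)$, where $\delta\ge0$, reachable weights satisfy $b\lhd a$ exactly when $b+\delta<a$. This run then freezes all states within $\delta$ of the minimum, which is the principle behind bucket algorithms [18].

## 5 Multiple labels and infinite graphs

Multi-criteria algorithms freeze one Pareto-optimal value at a time, so a state may receive several *labels*. We now extend the equivalence $2\Leftrightarrow3$ to such algorithms. Consider the CSPP for any set functor $G$ and a monotone $\sigma$ on a complete lattice.

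Fix a set $P\subseteq\Omega$ of labels. Let $L(a)$ be the set of minimal elements of $\{u\in P\mid a\sqsubseteq u\}$. Call $a$ *finitely presented* if $L(a)$ is finite and $a=\bigsqcap L(a)$. Labels and $\top$ are finitely presented. We say that $P$ is *admissible* if the finitely presented weights include $\xi$ and are closed under binary meets and under all $\sigma_t$ of finite arity.

**Definition 5.1.** A *move* at a valuation $p$ is a pair $(x,u)$ with $u\in L(\Phi(p)(x))$ and $p(x)\not\sqsubseteq u$. Playing it replaces $p(x)$ by $p(x)\sqcap u$. Its *key* is the pair $(\Phi(p)(x),u)\in\Omega\times P$. It is *final* if $u\in L(\nu(x))$.

A *schedule* is a sequence of moves played from $\top$. It is *label-setting* if all its moves are final and it ends at $\nu$. Given a linear order on keys, it is *greedy* if it always plays a move with least key and stops only when there is no move.

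The set $P=\Omega$ is admissible. Its keys are essentially weights, and its label-setting schedules are one-pass solutions that omit the states with solution $\top$. For Pareto fronts, let $\Omega$ be the up-sets of $\mathbb N^k$ ordered by $\supseteq$, and let $P$ be the principal up-sets. Every weight is then finitely presented, by Dickson's lemma.

**Theorem 5.2.** *Let $G$ be any set functor, $\sigma$ monotone on a complete lattice, and $P$ admissible.*

- *(a) Every finite weighted $G$-graph has a finite label-setting schedule if and only if there is a linear order on keys for which every greedy schedule on every finite graph is finite and label-setting.*
- *(b) Suppose also that every weight is finitely presented and that $\sigma_t$ is monotone for all sets $I$ and $t\in GI$. Allow ordinal-indexed schedules, taking infima at limit stages. Then every weighted $G$-graph, of any cardinality, has a label-setting schedule if and only if there is a well-order on keys for which every greedy schedule on every graph is label-setting.*

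## 6 Conclusion and Future Work

For modalities in the sense of Def. 3.1, solving all finite instances in one pass is no easier than solving them with one fixed priority. Both are possible exactly when no cycle of the precedence graph contains a hard arc. The necessity results concern schedules of Bellman updates and are not lower bounds for arbitrary algorithms.

Two questions remain open here. Thm. 5.2 gives a priority but no criterion in terms of single transitions. Also, our topological instance freezes whole components, so it does not describe a front moving through a connected space.

## A Proofs for §4

### A.1 Proof of the main theorem

A *stage* of a finite graph is a pair $(S,p)$, where $p$ has reachable entries and equals $\top$ outside $S$. *Freezing* $y\notin S$ produces the stage $(S\cup\{y\},\,p[y\mapsto\Phi(p)(y)])$. A weight $a$ is *clear* at $(S,p)$ if no $z\notin S$ has $\Phi(p)(z)\lhd a$.

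If $S$ is feasible, then $(S,\nu_S)$ is a stage, because it arises from $(\emptyset,\top)$ by freezing along an enumeration of $S$.

**Lemma A.1.** *Let $a$ be clear at $(S,p)$, and let $(S',p')$ arise by freezing any $y\notin S$. Then $a$ is clear at $(S',p')$. Moreover, every $x\in X$ with $\Phi(p)(x)=a$ has $\Phi(p')(x)=a$.*

*Proof.* Put $b=\Phi(p)(y)$. This weight is reachable, and $b\lhd a$ is false. For each $z\in X$, the map $c_z(v)=\Phi(p[y\mapsto v])(z)$ is a context, with $c_z(\top)=\Phi(p)(z)$ and $c_z(b)=\Phi(p')(z)$.

Suppose that $z\notin S'$ has $c_z(b)\lhd a$. Since $a$ was clear, $c_z(b)\ne c_z(\top)$. The soft arc from $b$ to $c_z(b)$ then gives $b\lhd a$, a contradiction. If $c_x(\top)=a$ and $c_x(b)\ne a$, there is a hard arc from $b$ to $a$, again a contradiction. ∎

**Lemma A.2.** *Let $\alpha$ be deadlock-free, $S$ feasible and $x\notin S$. If $\tau_S(x)$ is clear at $(S,\nu_S)$, then $x$ is ready at $S$.*

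*Proof.* Starting from $(S,\nu_S)$, freeze $x$. Then repeatedly freeze a state $y$ whose current weight $\Phi(p)(y)$ is clear. Such a state exists as long as any state is unfrozen, because $\lhd$ is a strict partial order and $X$ is finite.

Let $q$ be the last valuation. Since $p\sqsupseteq\nu$ implies $\Phi(p)\sqsupseteq\nu$, we have $\nu\sqsubseteq q\sqsubseteq\nu_S$. We show that $q$ is a fixed point.

For $y\notin S$, apply Lem. A.1 with $a=q(y)$ to the step that freezes $y$ and to every later step. This gives $\Phi(q)(y)=q(y)$. For $y\in S$, feasibility and (2) give
$$\nu(y)\sqsubseteq\Phi(q)(y)\sqsubseteq\tau_S(y)=\nu(y)=q(y).$$
Thus $q$ is a fixed point above $\nu$, so $q=\nu$. In particular, $\tau_S(x)=q(x)=\nu(x)$. ∎

Graphs can be specified by equations. Given $t\colon K_x\to F\underline I$ and a sort-preserving map $h\colon I\to X$, let $\underline h\colon\underline I\to\underline X$ be the induced morphism. Taking $F\underline h\circ t$ as the $x$-component of $\gamma$ gives $\Phi(d)(x)=\alpha_t(d\circ h)$. In this way we can form disjoint unions of graphs and add new states to a graph. By Lem. 2.1(2), neither construction changes the solution at the old states.

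**Lemma A.3.** *For every finite set of reachable weights, there is a finite one-pass graph in which each of these weights is the solution at some state.*

*Proof.* Disjoint unions of one-pass graphs are one-pass, so it suffices to treat one weight. We use induction on its generation. For $\top$, take the one-state graph from (M2). For $\alpha_t(d)$, take a one-pass graph realizing all $d(i)$, and add a state that applies $\alpha_t$ to the realizing states. The new state has solution $\alpha_t(d)$ and is ready after the old ones. ∎

Given finitely many contexts, choose such a graph for all their fixed arguments. We call its state set $Z$ a *base*. We may then add states with equations of the form $x=c(y)$, reading the fixed arguments of $c$ from $Z$. In the extended graph, $Z$ is feasible, and for $y\notin Z$ we have
$$\nu(x)=c(\nu(y)),\qquad \tau_Z(x)=c(\top). \tag{3}$$

Every reachable weight $b$ is the value of an operation at reachable arguments; for $\top$ this is (M2). So, after enlarging the base, we may also add a state $x$ that reads only from $Z$ and has $\tau_Z(x)=\nu(x)=b$.

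**Lemma A.4.** *If $b'$ is reachable and $b'\sqsubseteq b\lhd a$, then $b'\lhd a$.*

*Proof.* We use induction on the length of a path witnessing $b\lhd a$. Let $c$ be the context of its first arc. Then $c(b')\sqsubseteq c(b)\sqsubset c(\top)$, so $c$ also gives a hard and a soft arc out of $b'$.

If the first arc is hard, replace it by the hard arc from $b'$ to $c(\top)$. If it is soft, a shorter path witnesses $c(b)\lhd a$. Then $c(b')\lhd a$ by induction, and we prepend the soft arc from $b'$ to $c(b')$. ∎

*Proof for Thm. 4.3.* We begin with the claims about soundness.

**A priority containing $\lhd$ is sound.** In this case $\lhd$ is irreflexive, and the tentative weight of a minimal state is clear. Apply Lem. A.2.

**A sound priority contains $\lhd$.** By transitivity of $\prec$, it suffices to treat a path from $b$ to $a$ whose only hard arc is the last one. Such a path gives contexts $c_1,\dots,c_m$ and weights $b_0=b$ and $b_j=c_j(b_{j-1})$, where $b_j\ne c_j(\top)$ for $1\le j\le m$ and $c_m(\top)=a$.

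Add to a base $Z$ a state $x_0$ with $\tau_Z(x_0)=\nu(x_0)=b$, and states $x_j=c_j(x_{j-1})$ for $1\le j\le m$. By (3),
$$\nu(x_j)=b_j\ne c_j(\top)=\tau_Z(x_j)\qquad(1\le j\le m).$$
By soundness, none of $x_1,\dots,x_m$ is minimal at $Z$. Descending along $\prec$ from $x_m$ must therefore end at $x_0$. Hence $b=\tau_Z(x_0)\prec\tau_Z(x_m)=a$.

**A sound priority makes Algo. 1 correct.** Suppose that $S$ is feasible and $p=\nu_S$, as holds initially. All states of $Y$ are ready at $S$. By (2), $S\cup Y$ is feasible, and the new valuation is $\nu_{S\cup Y}$. So the algorithm returns $\nu$.

**$1\Rightarrow2$.** We claim that the union of $\lhd$ and $\sqsubset$ has no cycle. A cycle would contain a $\lhd$-step. After merging consecutive $\sqsubset$-steps, each remaining $\sqsubset$-step is preceded and followed by a $\lhd$-step. Its endpoints are therefore reachable, and Lem. A.4 absorbs it into the following step. This leaves a $\lhd$-cycle, contradicting statement 1.

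Every strict partial order has a linear extension [20]. So some linear priority contains both relations. It is sound, and hence Algo. 1 is correct with it.

**$2\Rightarrow3$.** Frozen weights never change. In a run that returns $\nu$, we therefore have $p=\nu_S$ throughout, and each state is ready when it is frozen. By (2), the order of freezing, with ties broken arbitrarily, shows that $X$ is feasible.

**$3\Rightarrow1$.** Suppose that there is a closed path $b_0,b_1,\dots,b_m=b_0$ whose last arc is hard. Let $c_j$ be the context of its $j$-th arc. Then
$$c_j(b_{j-1})\sqsubset c_j(\top),\qquad c_j(b_{j-1})\sqsubseteq b_j,\qquad c_m(\top)=b_0.$$
Add to a base $Z$ the states $x_j=c_j(x_{j-1})$ for $1\le j\le m$, where $x_0$ means $x_m$. The sorts match because $b_0=b_m$.

By (3), $\nu(x_0)=\nu(x_m)\sqsubseteq c_m(\top)=b_0$. Induction on $j$ now gives $\nu(x_j)\sqsubseteq c_j(b_{j-1})\sqsubseteq b_j$. Consequently
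$$\nu(x_j)\sqsubset c_j(\top)=\tau_Z(x_j)\qquad(1\le j\le m).$$
No $x_j$ is ready at $Z$, so by (2) none is ready at a subset of $Z$. In any enumeration of the states, the first $x_j$ to appear is therefore not ready. The graph is not one-pass. ∎

### A.2 Proofs for §4.2

*Proof for Cor. 4.7.* A total order is its own only linear extension. By Thm. 4.3, it remains to show that weak expansiveness is equivalent to deadlock-freeness.

Let $\sigma$ be weakly expansive. A context has the form $c(z)=\xi_\beta\sqcap\bigsqcap_{t\in B}\sigma_t(d[i\mapsto z])$. If $b$ is reachable and $c(b)\sqsubset c(\top)$, then some $t\in B$ satisfies
$$\sigma_t(d[i\mapsto b])=c(b)\sqsubset c(\top)\sqsubseteq\sigma_t(d[i\mapsto\top]).$$
Weak expansiveness forces $b\sqsubseteq c(b)\sqsubset c(\top)$. So soft arcs do not decrease the weight, and hard arcs strictly increase it. No cycle contains a hard arc.

Conversely, let $t,d,i$ violate weak expansiveness. Put $e=d(i)\sqcap\sigma_t(d[i\mapsto\top])$. This weight is reachable, and $\sigma_t(d)\sqsubset e$ by totality. Take an operation with value $e$ at reachable arguments, and add the transition $t$ on a disjoint set of arguments. This gives the context
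$$c(z)=e\sqcap\sigma_t(d[i\mapsto z]).$$
We have $c(\top)=e$ and $c(e)\sqsubseteq\sigma_t(d)\sqsubset e$. So there is a hard arc from $e$ to itself. ∎

*Proof for Prop. 4.8.* **Part (a).** Weak expansiveness has the following consequence.

(∗) Let $e\colon I\to\Omega^\sigma$ satisfy $e(j)\sqsupseteq m$ for all $j\in J\subseteq I$, and let $e'$ be $e$ with these coordinates raised to $\top$. If $\sigma_t(e')\sqsupseteq m$, then $\sigma_t(e)\sqsupseteq m$.

Indeed, if $\sigma_t(e)\sqsubset m$, we could raise the coordinates in $J$ one at a time without changing the value.

Apply (∗) to the constant valuation $\xi$, with $m=\xi$ and $J=X$. It gives $\xi\sqsubseteq\Phi(\xi)$, so $\xi\sqsubseteq\nu$ by Lem. 2.1(1). Hence $\nu=\xi$ on targets, and CoalgDijkstra starts with $d=\nu_S$.

The valuation $d$ always has entries in $\Omega^\sigma$ and satisfies $d\sqsupseteq\nu$. We prove by induction that, after each update step,
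$$d=\nu\text{ on }S,\qquad d(x)\sqsubseteq\tau_S(x)\text{ for }x\notin S. \tag{4}$$

Assume that $d=\nu$ on $S$ before the update, so that $d\sqsubseteq\nu_S$. Updated states then satisfy (4) by monotonicity. A state $x\notin S$ that is not updated is not a predecessor of $Y$, so $\tau_S(x)=\tau_{S\setminus Y}(x)$. In the first iteration this weight is $\Phi(\top)(x)=\top$. In later iterations it is at least $d(x)$, by the previous instance of (4).

It remains to show that the states frozen next have their final weights. Let $m$ be the least value of $d$ outside $S$. Let $e$ equal $\nu$ on $S$ and $m$ elsewhere. A state $x\notin S$ is not a target, and by (4) each of its transitions has $\sigma_t(\nu_S)\sqsupseteq m$. So (∗) gives $\Phi(e)(x)\sqsupseteq m$. Therefore
$$e\sqcup\nu\sqsubseteq\Phi(e)\sqcup\Phi(\nu)\sqsubseteq\Phi(e\sqcup\nu),$$
and $e\sqsubseteq\nu$ by Lem. 2.1(1). Every $y\notin S$ with $d(y)=m$ thus has $d(y)=\nu(y)$. This completes the induction and proves (a).

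**Necessity of weak expansiveness.** Assume that CoalgDijkstra is correct and that $\sigma$ is either (i) a transition modality or (ii) strict.

First, $\xi$ is the least reachable weight. Otherwise we could add to a base a target whose transitions produce a weight below $\xi$, and the algorithm would return $\xi$ for it.

Suppose that $t,g,i$ violate weak expansiveness, and put $e=g(i)$. Thus $\sigma_t(g)\sqsubset e$ and $\sigma_t(g)\sqsubset\sigma_t(g[i\mapsto\top])$. Let $k=\top$ in case (i) and $k=\xi$ in case (ii). Let $f(v)$ be the value of $\sigma_t$ with $v$ in coordinate $i$ and $k$ in all other coordinates. We claim that
$$f(\top)=\top,\qquad f(e)\sqsubset e. \tag{5}$$

In case (i), the empty infimum gives $f(\top)=\top$. Preservation of meets gives $\sigma_t(g)=\sigma_t(g[i\mapsto\top])\sqcap f(e)$, so $f(e)=\sigma_t(g)$ by totality.

In case (ii), $\sigma_t$ depends on coordinate $i$, so $i\in\theta(t)$. Naturality of $\theta$ and strictness give $f(\top)=\top$. Also $f(e)\sqsubseteq\sigma_t(g)$, because $\xi$ is the least reachable weight. This proves (5).

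Now add three states to a base.

- The state $o$ has no transitions and is a target exactly in case (ii). It supplies the arguments $k$ of $f$.
- The non-target state $z$ has the equation $z=f(x)$.
- The non-target state $x$ has the equation $x=e\sqcap f(z)$, where $e$ is produced by transitions into the base. No target flag is needed to produce $e$, since $\xi\sqsubseteq f(e)\sqsubset e$.

We have $\nu(x)\sqsubseteq e$, hence $\nu(z)\sqsubseteq f(e)\sqsubseteq e$, and hence $\nu(x)\sqsubseteq f(e)\sqsubset e$.

While $x$ is unfrozen, $z$ can be updated only when $o\in Y$. In case (i), $o$ has weight $\top$, so it is frozen together with all remaining states and no update follows. In case (ii), $o\in Y$ only at the first update, which reads $d(x)=\top$. In both cases $d(z)=\top$ as long as $x$ is unfrozen.

Since $d\sqsupseteq\nu$ on the base, every update of $x$ gives at least $e\sqcap f(\top)=e$. The algorithm returns a wrong weight for $x$, a contradiction.

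**Part (b).** A transition modality preserves the empty infimum. So (b) follows from (a) and case (i).

**Part (c).** By naturality, $\theta(Gd(t))$ is the image of $\theta(t)$ under $d$. Let $\sigma$ be expansive. If $d$ has entries in $\Omega^\sigma$ and $\sigma_t(d)\sqsubset d(i)$, then $i\notin\theta(t)$, so $\sigma_t$ ignores coordinate $i$. Thus $\sigma$ is weakly expansive. Non-emptiness of $\theta(t)$ gives $\sigma_t(\top)=\top$.

Finally, let $\sigma$ be strict and the algorithm correct. By case (ii), $\sigma$ is weakly expansive. Write $u\in G\Omega^\sigma$ as $G\iota(t)$, where $\iota$ is the inclusion of $\theta(u)$; then $\theta(t)=\theta(u)$. If some $b\in\theta(u)$ had $\sigma(u)\sqsubset b$, we would get $\sigma(u)=\sigma_t(\iota[b\mapsto\top])=\top$, which is impossible. So $\sigma$ is expansive. ∎

### A.3 Proofs for §4.3

*Proof for Prop. 4.10.* Keep the unfrozen states in a Fibonacci heap [19], ordered by tentative weight, and freeze one state per iteration. After freezing $y$, re-evaluate only the unfrozen states on its list. This takes at most $V+E$ evaluations in total.

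The valuation $p$ only decreases, so tentative weights only decrease in $\sqsubseteq$, and hence in the priority. There are $V$ insertions and at most $E$ key decreases, each of amortized cost $O(1)$. There are $V$ extractions, each of amortized cost $O(\log V)$. ∎

*Proof for Prop. 4.11.* Let $S_n$ be the frozen set after $n$ iterations of the stated run. Let $S_n'$ be that of any run with a sound priority. Both sets are feasible, and we take them to be $X$ after termination. We show $S_n'\subseteq S_n$ by induction on $n$, starting from $S_0'=S_0=\emptyset$.

Let $x\in S'_{n+1}\setminus S_n$ and $a=\tau_{S_n'}(x)$. A sound priority contains $\lhd$, so $a$ is clear at $(S_n',\nu_{S_n'})$. Freeze the states of $S_n\setminus S_n'$ in the order of an enumeration witnessing feasibility of $S_n$. By (2), each is ready at its turn, so we arrive at $(S_n,\nu_{S_n})$. By Lem. A.1, $a$ is still clear and is still the tentative weight of $x$. Hence $x\in S_{n+1}$. ∎

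## B Proofs for §5

We treat both parts of Thm. 5.2 together. A "graph" is finite in part (a) and arbitrary in part (b).

A *position* is a graph with a valuation $p\sqsupseteq\nu$ whose entries are finitely presented. Every valuation along a schedule gives a position. In a position, the entries of $\Phi(p)$ are finitely presented, so each state has finitely many moves. If there is no move, then $p\sqsubseteq\Phi(p)$, and hence $p=\nu$.

Let $T$ be a set of keys. Call $\kappa\in T$ *safe in $T$* if, in every position whose moves all have keys in $T$, every move with key $\kappa$ is final. A key that is safe in $T$ is safe in every subset of $T$ that contains it.

**Lemma B.1.** *Suppose that every graph has a label-setting schedule. Then every non-empty set $T$ of keys, finite in part (a), contains a key that is safe in $T$.*

*Proof.* Suppose not. For each $\kappa\in T$, choose a position showing that $\kappa$ is not safe. Let $(\gamma,p)$ be the disjoint union of these positions. It is a position by Lem. 2.1(2), and all its moves have keys in $T$. For each $\kappa=(a,u)\in T$, it has a non-final move $(r_\kappa,u)$ with that key. Since $\nu(r_\kappa)\sqsubseteq a\sqsubseteq u$, there is a label $v_\kappa$ with
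$$\Phi(p)(r_\kappa)=a,\qquad \nu(r_\kappa)\sqsubseteq v_\kappa\sqsubset u. \tag{6}$$

For a state $x$, let $R(x)$ be the finite set of states $r_\kappa$ such that $\kappa$ is the key of a move at $x$. Define a graph $\gamma'$ on the same states. Give $x$ all transitions of the states in $\{x\}\cup R(x)$, and make it a target if one of these states is a target. Its Bellman operator is
$$\Phi'(e)(x)=\Phi(e)(x)\sqcap\bigsqcap_{r\in R(x)}\Phi(e)(r).$$
By (6), $\Phi'(p)=\Phi(p)$. So the two graphs have the same moves at $p$.

Let $\nu'$ be the solution of $\gamma'$. From $\nu'\sqsubseteq\Phi(\nu')$ we get $\nu'\sqsubseteq\nu\sqsubseteq p$. For a move $(x,u)$ at $p$ with key $\kappa$,
$$\nu'(x)\sqsubseteq\Phi(\nu')(r_\kappa)\sqsubseteq\nu(r_\kappa)\sqsubseteq v_\kappa\sqsubset u.$$
Thus no move at $p$ is final in $\gamma'$.

Next we show that final moves of $\gamma'$ preserve the inequality $q\sqsupseteq p$. Let $(x,u)$ be a final move at such a valuation $q$. Then
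$$\nu'(x)\sqsubseteq\Phi'(p)(x)\sqsubseteq\Phi'(q)(x)\sqsubseteq u.$$
Since $u$ is a minimal label above $\nu'(x)$, it belongs to $L(\Phi'(p)(x))$. If $p(x)\not\sqsubseteq u$, then $(x,u)$ would be a final move at $p$. So $p(x)\sqsubseteq u$, and hence $p(x)\sqsubseteq q(x)\sqcap u$. Infima at limit stages also preserve the inequality.

The graph $\gamma'$ has a label-setting schedule, which starts at $\top\sqsupseteq p$ and ends at $\nu'$. Hence $\nu'\sqsupseteq p$, so $p=\nu'=\Phi'(p)=\Phi(p)$. But a fixed point has no moves, whereas $p$ has a move at each $r_\kappa$. ∎

*Proof for Thm. 5.2.* For the "if" directions, it suffices that a greedy schedule exists. In (a), each position has finitely many moves, so a least key exists whenever there is a move. In (b), the well-order provides a least key, and the schedule stops at some ordinal because its valuations strictly decrease.

For the "only if" directions, we construct an order with the following property.

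(†) The least element of each non-empty set $T$ of keys, finite in part (a), is safe in $T$.

**Part (b).** By Lem. B.1 and transfinite recursion, repeatedly remove a key that is safe in the set of remaining keys. The order of removal is a well-order. It satisfies (†), because safety passes to subsets.

**Part (a).** The linear orders on the set of keys form a closed subspace of a product of two-point spaces, so they form a compact space. For finite non-empty $T$, let $C_T$ be the set of orders in which the least element of $T$ is safe in $T$. Membership depends on finitely many comparisons, so $C_T$ is closed.

Given $T_1,\dots,T_n$, order their union by repeated removal as above, and extend this order to all keys. The result lies in every $C_{T_j}$. By compactness, some order lies in all $C_T$, which is (†).

**Conclusion.** Apply (†) to the set of keys of the available moves at each step of a greedy schedule. It shows that every move played is final. When the schedule stops, its valuation is $\nu$.

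It remains to check finiteness in (a). The assumed finite label-setting schedule expresses each $\nu(x)$ as a finite meet of labels, so $L(\nu(x))$ is finite. There are therefore finitely many final moves, and no move can be played twice. ∎
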